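\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\ff}{\mathbb{F}}
\newcommand{\mc}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ent}{{\sf H}}
\newcommand{\mi}{{\sf I}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Block Secure Index Coding on Random Regular Graphs over a Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block security in index coding is studied when the number $n$ of receivers grows, the message alphabet stays fixed, and the side information graph is a random $\Delta$-regular graph of girth greater than $s$. Here $\Delta\ge3$ and $2\le s\le\Delta$ are constants. A scheme is called $s$-secure if its broadcast is independent of every $s$ messages. Decoding must be error-free and no keys are shared, but the encoder may be nonlinear and randomized. It is shown that the largest fraction of transmissions that can asymptotically be saved is exactly $\frac{\Delta-2}{2(\Delta-1)}$ for $s=2$, is $\max\{0,\frac{\Delta-4}{2(\Delta-2)}\}$ for $s=3$, and is zero for $s\ge4$. If an arbitrarily small leakage is tolerated, the collapse at $s=4$ disappears, and the exact value becomes $\frac{\Delta(\Delta-s)}{2(\Delta-1)(\Delta-s+1)}$. Scalar linear schemes collapse earlier: on these graphs, a $q$-ary code of minimum distance at least three saves only $O(n\log q/\log n)$ transmissions.
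\end{abstract}

\section{Introduction}
\label{sec:intro}

In the Index Coding with Side Information (ICSI) problem of Birk and Kol~\cite{BirkKol,BarYossef}, a sender broadcasts to several receivers, each of which wants one message and has already stored some others. Coding the messages together shortens the broadcast, and it also hides them. Dau, Skachek, and Chee~\cite{DSC,DSCj} showed that a scalar linear scheme whose code has minimum distance $d$ reveals nothing about any $d-1-t$ messages to an adversary who knows $t\le d-2$ other messages. They called this property \emph{block security}. They also gave an instance, in which all receivers hold the same side information, where a large field is much more secure than the binary one.

That example leads us to ask whether the alphabet also matters for ordinary instances and for modest levels of security. Let $G$ be a $\Delta$-regular graph on $n$ vertices, where each vertex wants its own message and holds those of its neighbors. Split every message into $\Delta$ packets, one for each incident edge, and broadcast the sum of the two packets on each edge. This well-known scheme (see, e.g.,~\cite{MMV}) saves half of the transmissions, and its alphabet does not depend on $n$. However, an adversary who knows one message learns a part of every adjacent message. Call a scheme \emph{$s$-secure} if the broadcast is independent of every $s$ messages, and call the fraction of transmissions saved its \emph{gain}. Our question is the following. \emph{On a typical graph, how much gain can an $s$-secure scheme keep if the network grows and the message size does not?}

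Earlier work on block and weak security mostly fixes the instance and lets the alphabet be as large as needed. Ong \emph{et al.}~\cite{Ong} settled existence in that regime. In our setting their result says that an $s$-secure scheme exists if and only if $s\le\Delta$. Their construction uses an MDS code of length $n$ and has gain $\Delta/n$. Inner and outer bounds on the secure capacity region of a given instance appear in~\cite{LiuCap,LiuConv}, and a model with shared keys is treated in~\cite{Mojahedian}. Linear index codes for random graphs, without security, were studied in~\cite{HavivLangberg,GRW}. We are not aware of earlier results on the gain of secure schemes for random instances.

In this paper, we answer the question for all fixed $\Delta\ge3$ and $2\le s\le\Delta$, and for almost all $\Delta$-regular graphs of girth greater than $s$. Put
\begin{equation}
\label{eq:gamma}
\gamma_s=
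\begin{cases}
\max\left\{0,\dfrac{\Delta-2s+2}{2(\Delta-s+1)}\right\} & \text{if } s\in\{2,3\},\\[2ex]
0 & \text{if } s\ge4,
\end{cases}
\end{equation}
and
\begin{equation}
\label{eq:gammastar}
\gamma_s^*=\frac{\Delta(\Delta-s)}{2(\Delta-1)(\Delta-s+1)}\;.
\end{equation}
We show that the best asymptotic gain of $s$-secure schemes over fixed alphabets is exactly $\gamma_s$ (Theorem~\ref{thm:main}). The upper bound covers nonlinear and randomized schemes. Thus, for large $\Delta$, weak security against an adversary who knows two messages is compatible with a gain close to $1/2$, while weak security against an adversary who knows three messages forces the gain to tend to zero.

If an arbitrarily small leakage is allowed, the best gain over fixed alphabets is exactly $\gamma^*_s$. The gain $\gamma_s^*$ is also attained without leakage over an alphabet of size polynomial in $n$. For the scalar linear schemes of~\cite{DSC}, the collapse already occurs at $s=2$: a constant gain then requires a field of size $n^{\Omega(1)}$, and for $s<\Delta$ any field of size at least $n$ suffices (Theorem~\ref{thm:scalar}). The girth condition is used only in the constructions, and it holds for a positive fraction of all $\Delta$-regular graphs.

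The upper bounds use the entropy inequality between stars and edges of a random regular graph, which goes back to Bowen~\cite{Bowen} and to Backhausz and Szegedy~\cite{BS}. We apply it to about $\log n$ independent message vectors that produce the same broadcast. The constructions combine the edge scheme above with coset coding~\cite{OW}, with local codes in the manner of Tanner~\cite{Tanner}, and with universal hashing~\cite{CW}.

Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:model} describes the model and the properties of random graphs that we need. The bounds and the matching constructions are in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$, and $\ff_Q$ for the field with $Q$ elements. The degree $\Delta\ge3$ is fixed, $\Delta n$ is even, and $n$ is sufficiently large. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Delta$, unless stated otherwise. For a $\Delta$-regular graph $G=([n],E)$ we put $m=|E|=\Delta n/2$. The neighbors of $v$ form the set $N(v)$, and the edges at $v$ form the set $E(v)$. The number of edges with both ends in $A$ is $e(A)$.

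Entropy and mutual information in bits are denoted by $\ent_2$ and $\mi_2$. The symbol $\ent$ denotes entropy to the base $q$, where $q$ is the size of the message alphabet. If $U$ and $U'$ are independent and identically distributed given $Z$, then two applications of Jensen's inequality give
\begin{equation}
\label{eq:collision}
\ent(U|Z)\ge-\log_q\Pr(U=U')\;.
\end{equation}
The \emph{type} of a sequence is its empirical distribution.

\medskip
\begin{theorem}[{\cite[Sec.~11.1]{CT}}]
\label{thm:types}
Sequences of length $N$ over a finite set $A$ have at most $(N+1)^{|A|}$ types. Each type $\mu$ is shared by at least $(N+1)^{-|A|}2^{N\ent_2(\mu)}$ and at most $2^{N\ent_2(\mu)}$ sequences.
\end{theorem}
\medskip

Let $\G(n,\Delta,s)$ be the set of simple $\Delta$-regular graphs on $[n]$ with no cycle of length at most $s$. In particular, $\G(n,\Delta,2)$ contains all simple $\Delta$-regular graphs. ``Almost all'' means a fraction tending to one as $n\to\infty$. In the \emph{pairing model}, a multigraph on $[n]$ is obtained from a uniformly random perfect matching of the half-edges $(v,i)\in[n]\times[\Delta]$.

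\medskip
\begin{theorem}[\cite{Bollobas,Wormald}]
\label{thm:pairing}
For fixed $s\ge2$, the probability that the pairing model yields a graph in $\G(n,\Delta,s)$ tends to a positive limit. Conditioned on this event, the graph is uniform on $\G(n,\Delta,s)$.
\end{theorem}
\medskip

\begin{theorem}[{\cite[Sec.~4.6]{HLW}}]
\label{thm:sparse}
There is $\theta=\theta(\Delta)>0$ such that almost all $\Delta$-regular graphs satisfy $e(A)\le1.1|A|$ for every set $A$ of at most $\theta n$ vertices.
\end{theorem}

\section{Secure Index Coding and Some Basic Results}
\label{sec:model}

\subsection{Coding Model}

The sender holds $X=(X_1,\ldots,X_n)$, which is uniform on $\Sigma^n$, where $|\Sigma|=q\ge2$. The receiver $R_v$ knows $X_{N(v)}$ and wants $X_v$. A \emph{scheme} consists of a broadcast $Y$, computed from $X$ and from private randomness of the sender, and of decoders $D_v$ such that
\[
X_v=D_v(Y,X_{N(v)})\quad\text{for all } v\in[n]
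\]
with probability one. If $Y$ takes $q^k$ values, the real number $k$ is the \emph{length} of the scheme, and $g=1-k/n$ is its \emph{gain}. Note that
\begin{equation}
\label{eq:residual}
\ent(X|Y)\ge n-k=gn\;.
\end{equation}

A scheme is \emph{vector linear} if $\Sigma=\ff_Q^\ell$ and $Y$ is an $\ff_Q$-linear function of $X$ and of uniformly random field elements. It is \emph{scalar linear} if $\Sigma=\ff_q$ and $Y$ lists the dot products of $X$ with a basis of an $[n,k,d]_q$-code $\mc$. In the latter case, $R_v$ can decode if and only if some codeword is nonzero at $v$ and is supported in $\{v\}\cup N(v)$~\cite[Sec.~IV]{DSC}.

Given a scheme, let $\D$ be the set of all maps $D_v(y,\cdot):\Sigma^\Delta\to\Sigma$, taken over all $v$, all $y$, and all orderings of $N(v)$. Our error terms are expressed through
\[
\eta=\frac{\log(q|\D|)}{\log n}\;.
\]
Always $|\D|\le q^{q^\Delta}$. For a linear scheme we use linear decoders, so the maps in $\D$ are affine and $|\D|\le q^{\Delta\ell+1}$. Hence
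\begin{equation}
\label{eq:eta}
\eta=
\begin{cases}
O(q^\Delta\log q/\log n) & \text{for any scheme},\\
O(\log^2q/\log n) & \text{if vector linear},\\
O(\log q/\log n) & \text{if scalar linear}.
\end{cases}
\end{equation}
In particular, $\eta\to0$ when $q$ is fixed.

\subsection{Levels of Security}

\begin{definition}
A scheme is \emph{$(s,\eps)$-secure} if $\mi_2(X_T;Y)\le\eps$ for every $T\subseteq[n]$ with $|T|=s$. It is \emph{$s$-secure} if it is $(s,0)$-secure.
\end{definition}
\medskip

Let $b\ge1$ and $b+t=s$. In the terminology of~\cite{DSC}, a scheme is $b$-block secure against all adversaries of strength $t$ if $X_B$ is independent of $(Y,X_A)$ for all disjoint $A,B$ of sizes $t,b$. This clearly follows from $s$-security. Conversely, it makes $X_i$ independent of $(Y,X_{T\setminus\{i\}})$ whenever $i\in T$ and $|T|=s$, and the chain rule then gives $s$-security. So the two notions agree. A scalar linear scheme is $s$-secure if and only if $d\ge s+1$~\cite[Sec.~IV]{DSC}.

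\medskip
\begin{definition}
\label{def:Gamma}
Let $\Gamma_s$ be the supremum of all $\gamma>0$ with the following property: for some $q$ independent of $n$, almost all graphs in $\G(n,\Delta,s)$ admit an $s$-secure scheme with alphabet size $q$ and gain at least $\gamma$. Let $\Gamma_s^*$ be the supremum of all $\gamma>0$ that have the corresponding property for $(s,\eps)$-security for every $\eps>0$, where $q$ may depend on $\eps$. The supremum of the empty set is taken to be zero.
\end{definition}

\subsection{Typical Graphs}

Put $K=\lfloor n^{1/(2\Delta+2)}\rfloor$. Let $Z=(Z_1,\ldots,Z_n)$ be a random coloring of the vertices of $G$. Independently of $Z$, choose a uniform vertex $V_0$, and list its neighbors $V_1,\ldots,V_\Delta$ in uniformly random order. The \emph{random star} of $Z$ is
\[
U=(U_0,\ldots,U_\Delta),\qquad U_i=Z_{V_i}\;.
\]

\begin{definition}
A simple $\Delta$-regular graph is \emph{typical} if it has the property in Theorem~\ref{thm:sparse}, and every random coloring $Z$ with a set of at most $K$ colors satisfies
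\begin{equation}
\label{eq:star}
\frac{\ent_2(Z)}{n}\le\ent_2(U|Z)-\frac\Delta2\,\ent_2(U_0,U_1|Z)+\Delta\;.
\end{equation}
\end{definition}
\medskip

The distribution of $Z$ may depend on the graph. The next lemma is a version of the first moment argument of~\cite{Bowen,BS}. We give a proof because our number of colors grows with $n$.

\medskip
\begin{lemma}
\label{lem:typical}
For each fixed $s\ge2$, almost all graphs in $\G(n,\Delta,s)$ are typical.
\end{lemma}
\medskip

\begin{IEEEproof}
By Theorems~\ref{thm:pairing} and~\ref{thm:sparse}, it is enough to prove~(\ref{eq:star}) with probability $1-o(1)$ in the pairing model, where neighbors are listed with multiplicity. For $z\in[K]^n$ put
\[
\Phi(z)=\ent_2(U|Z=z)-\frac\Delta2\,\ent_2(U_0,U_1|Z=z)\;.
\]
This number depends only on $z$ and on the multigraph. Let $S=\sum_z2^{-n\Phi(z)}$. For every random coloring, Jensen's inequality gives
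\[
\ent_2(Z)-n\,\mathbb{E}\Phi(Z)\le\log_2S\;.
\]
So it suffices to show that $S\le2^{\Delta n}$ with probability $1-o(1)$.

Consider arrays $\omega=(\omega_{v,i})$ with entries in $[K]$, where $v\in[n]$ and $0\le i\le\Delta$. Let $\nu_\omega$ be the type of the sequence of the $n$ rows of $\omega$. Label the half-edge $(v,i)$ by the unordered pair $\{\omega_{v,0},\omega_{v,i}\}$, and let $\mu_\omega$ be the type of the $2m$ labels. Say that a pairing \emph{respects} $\omega$ if matched half-edges always have equal labels.

Fix a pairing. A coloring $z$ defines an array $\omega$, in which $\omega_{v,0}=z_v$ and $\omega_{v,i}$ is the color at the other end of $(v,i)$. The map $z\mapsto\omega$ is injective, and the pairing respects $\omega$. Given $Z=z$, the law of $U$ is the average of $\nu_\omega$ over all permutations of the last $\Delta$ coordinates, so its entropy is at least $\ent_2(\nu_\omega)$. The entropy of $(U_0,U_1)$ is at most $\ent_2(\mu_\omega)+1$. Therefore
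\begin{equation}
\label{eq:S}
S\le2^m\sum_{\omega\text{ respected}}2^{-n\ent_2(\nu_\omega)+m\ent_2(\mu_\omega)}\;.
\end{equation}

Now fix $\omega$. It can be respected only if every label $a$ occurs an even number $2m_a$ of times. In that case it is respected with probability
\[
\frac{\prod_a(2m_a-1)!!}{(2m-1)!!}=\frac{M_1}{M_2}\;,
\]
where $M_1=m!/\prod_am_a!$ and $M_2=(2m)!/\prod_a(2m_a)!$ count the sequences of type $\mu_\omega$ of lengths $m$ and $2m$. Concatenation shows that $M_2\ge M_1^2$. By Theorem~\ref{thm:types}, the probability is thus at most $(m+1)^{K^2}2^{-m\ent_2(\mu_\omega)}$. The same theorem gives $\sum_\omega2^{-n\ent_2(\nu_\omega)}\le(n+1)^{K^{\Delta+1}}$. Since $K^{\Delta+1}\le\sqrt n$, inequality~(\ref{eq:S}) yields
\[
\mathbb{E}S\le2^m(m+1)^{K^2}(n+1)^{K^{\Delta+1}}=2^{\Delta n/2+o(n)}\;.
\]
Markov's inequality completes the proof.
\end{IEEEproof}

\section{The Gain of Block Secure Schemes}
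\label{sec:main}

Throughout this section, $2\le s\le\Delta$.

\subsection{Upper Bounds on the Gain}
\label{sec:upper}

Consider a scheme on a typical graph. If $q>K$, then $\eta=\Omega(1)$, and every bound of the form $g\le\gamma+O(\eta)$ with $\gamma\ge0$ is trivial. So we assume that $q\le K$, and we put $r=\lfloor\log_qK\rfloor\ge1$. Then
\begin{equation}
\label{eq:r}
q^r\le K,\qquad r\log_2q=\Omega(\log n)\;.
\end{equation}

Draw the broadcast $Y$. Then draw $X^{(1)},\ldots,X^{(r)}$ independently from the conditional law of $X$ given $Y$, and color each vertex $v$ by
\[
Z_v=(X_v^{(1)},\ldots,X_v^{(r)})\in\Sigma^r\;.
\]
Let $U$ be the random star of $Z$, with $V_0,\ldots,V_\Delta$ chosen independently of $(Y,Z)$. Define
\[
\sigma=\frac{\ent(U|Z)}r,\quad h=\frac{\ent(U_0|Z)}r,\quad c=\frac{\ent(U_1|U_0,Z)}r\;.
\]
Each $V_i$ is a uniform vertex, and each $(V_0,V_i)$ with $i\ge1$ is a uniform directed edge. Thus $\ent(U_i|Z)=rh$ and $\ent(U_i|U_0,Z)=rc$ for all $i\ge1$. In particular, $0\le c\le h\le1$.

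Let $F\in\D$ be the map $D_{V_0}(Y,\cdot)$ with its arguments in the order $V_1,\ldots,V_\Delta$. All $r$ message vectors have the same broadcast, so
\begin{equation}
\label{eq:F}
U_0=F(U_1,\ldots,U_\Delta)\;,
\end{equation}
where $F$ acts on each of the $r$ coordinates separately. By~(\ref{eq:r}), we have $\ent(F)\le\log_q|\D|=O(r\eta)$. This is the purpose of taking many copies: the decoder has to be described only once for all of them.

\medskip
\begin{lemma}
\label{lem:ineq}
If the scheme is $(s,\eps)$-secure, then
\begin{align}
g&\le\sigma-\tfrac\Delta2(h+c)+O(\eta)\;,\label{eq:g}\\
\sigma&\le h+\Delta c\;,\label{eq:s1}\\
\sigma&\le\Delta h+O(\eta)\;,\label{eq:s2}\\
\sigma&\le h+(s-1)c+\Delta-s+\eps+O(\eta)\;.\label{eq:s3}
\end{align}
\end{lemma}
\medskip

\begin{IEEEproof}
By~(\ref{eq:residual}), $\ent(Z)\ge\ent(Z|Y)=r\ent(X|Y)\ge rgn$. Dividing~(\ref{eq:star}) by $r\log_2q$ and using~(\ref{eq:r}), we get~(\ref{eq:g}). The chain rule gives~(\ref{eq:s1}). By~(\ref{eq:F}), the star $U$ is a function of $F,U_1,\ldots,U_\Delta$. This gives~(\ref{eq:s2}), and also
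\[
\ent(U)\le\Delta r+O(r\eta)\;.
\]

For~(\ref{eq:s3}), let $\bar U=(U_0,\ldots,U_{s-1})$. The vertices $V_0,\ldots,V_{s-1}$ are distinct, and every fixed set $T$ of size $s$ satisfies $\ent(Z_T|Y)=r\ent(X_T|Y)\ge r(s-\eps)$. Hence
\[
\ent(\bar U)\ge\ent(\bar U|Y,V_0,\ldots,V_{s-1})\ge r(s-\eps)\;.
\]
It follows that
\begin{align*}
\ent(U|\bar U,Z)&\le\ent(U)-\ent(\bar U)\\
&\le r\big(\Delta-s+\eps+O(\eta)\big)\;.
\end{align*}
Adding $\ent(\bar U|Z)\le r(h+(s-1)c)$, we obtain~(\ref{eq:s3}).
\end{IEEEproof}
\medskip

So far, security was used only for messages that lie in one star. The next lemma uses it for distant messages. The number four appears because two disjoint edges have four ends.

\medskip
\begin{lemma}
\label{lem:full}
If the scheme is $2$-secure, then $h\ge1-O(\eta)$. If it is $4$-secure, then $h+c\ge2-O(\eta)$.
\end{lemma}
\medskip

\begin{IEEEproof}
For an $s$-secure scheme, the colors of any $s$ distinct vertices are independent and uniform on $\Sigma^r$, given any value of $Y$. Let $(V_0',V_1')$ be a second uniform directed edge, independent of everything else. If the scheme is $2$-secure, then
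\[
\Pr(Z_{V_0}=Z_{V_0'})\le q^{-r}+1/n\le2q^{-r}\;.
\]
By~(\ref{eq:collision}), $rh\ge r-\log_q2$. The two edges share a vertex with probability at most $4/n$. So, if the scheme is $4$-secure, then
\[
\Pr(Z_{V_0}=Z_{V_0'},\,Z_{V_1}=Z_{V_1'})\le q^{-2r}+4/n\le5q^{-2r}\;,
\]
and $r(h+c)\ge2r-\log_q5$. Both claims now follow from~(\ref{eq:r}).
\end{IEEEproof}
\medskip

\begin{theorem}
\label{thm:upper}
Consider a scheme with gain $g$ on a typical graph, over any alphabet.
\begin{enumerate}
\item If it is $(s,\eps)$-secure, then $g\le\gamma_s^*+\eps+O(\eta)$.
\item If it is $s$-secure, then $g\le\gamma_s+O(\eta)$.
\end{enumerate}
\end{theorem}
\medskip

\begin{IEEEproof}
Put $\xi=1-h\ge0$ and $\zeta=h-c\ge0$. Substituting (\ref{eq:s1}), (\ref{eq:s2}), and~(\ref{eq:s3}) into~(\ref{eq:g}) gives, respectively,
\begin{align}
g&\le1-\xi-\tfrac\Delta2\zeta+O(\eta)\;,\label{eq:A}\\
g&\le\tfrac\Delta2\zeta+O(\eta)\;,\label{eq:B}\\
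g&\le(\Delta-s)\xi+\left(\tfrac\Delta2-s+1\right)\zeta+\eps+O(\eta)\;.\label{eq:C}
\end{align}

1) Add these inequalities with the weights
\[
\Delta(\Delta-s),\qquad\Delta(\Delta-s-1)+2(s-1),\qquad\Delta\;.
\]
The weights are nonnegative; for $s=\Delta$ the second one equals $\Delta-2$. Their sum is $2(\Delta-1)(\Delta-s+1)$. Both $\xi$ and $\zeta$ cancel, and the claim follows.

2) Now $\eps=0$, and $\xi=O(\eta)$ by Lemma~\ref{lem:full}. If $s\ge4$, the same lemma gives $\zeta=2h-(h+c)=O(\eta)$, so $g\le O(\eta)$ by~(\ref{eq:B}).

Let $s\in\{2,3\}$. If $\Delta\le2s-2$, then~(\ref{eq:C}) gives $g\le O(\eta)$. Otherwise, add~(\ref{eq:A}) and~(\ref{eq:C}) with the weights $\Delta-2s+2$ and $\Delta$. Then $\zeta$ cancels, and we get
\[
2(\Delta-s+1)\,g\le\Delta-2s+2+O(\eta)\;,
\]
as required.
\end{IEEEproof}

\subsection{Optimal Schemes at Levels Two and Three}

We now match the second part of Theorem~\ref{thm:upper} whenever $\gamma_s>0$. The idea is to mask all the edge sums by a single short random polynomial. Each message is first encoded with $s-1$ parity checks, from which its receiver finds the polynomial.

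Let $s\in\{2,3\}$ and $\Delta\ge2s-1$. Put $p=s-1$, $\ell=\Delta-p$, and $\Sigma=\ff_Q^\ell$, where $Q\ge2\Delta$. Greedily choose $\alpha_e\in\ff_Q$, $e\in E$, so that edges with a common end receive distinct values. For each vertex $v$, a vector $\beta_v=(\beta_{v,e})_{e\in E(v)}$ with nonzero entries defines the code
\[
\M_v=\left\{\big(\beta_{v,e}R(\alpha_e)\big)_{e\in E(v)}:R\in\ff_Q[t],\ \deg R<p\right\}.
\]
It has dimension $p$, and its nonzero words have weight at least $\Delta-p+1\ge s+1$. Call $\beta_v$ \emph{admissible} if the matrix
\[
B_v=\Big(\sum_{e\in E(v)}\beta_{v,e}\,\alpha_e^{i+j}\Big)_{0\le i,j<p}
\]
is nonsingular.

\medskip
\begin{lemma}
\label{lem:local}
There is $Q=Q(\Delta)$ such that every sufficiently large typical graph has admissible vectors $\beta_1,\ldots,\beta_n$ with the following property. If $|T|=s$ and $\lambda\in\ff_Q^E$ satisfies $\lambda_{E(v)}\in\M_v$ for all $v\notin T$, then $\lambda$ is supported on the edges with both ends in $T$.
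\end{lemma}
\medskip

\begin{IEEEproof}
Suppose that $T$ and $\lambda$ violate the property. Then the set
\[
W=\{v\notin T:\lambda_{E(v)}\ne0\}
\]
is nonempty, and $\lambda$ is supported on the edges inside $W\cup T$. Each vertex of $W$ therefore has at least $s+1$ neighbors in $W\cup T$. In particular, $|W|\ge2$.

We first show that $|W|>\theta n-s$. Otherwise, typicality gives
\[
(s+1)|W|\le e(W)+e(W\cup T)\le1.1\,(2|W|+s)\;.
\]
For $s=3$ this contradicts $|W|\ge2$. For $s=2$ it forces $|W|=2$. But then the four vertices of $W\cup T$ span at least five edges, which also contradicts typicality.

Now choose the vectors $\beta_v$ independently and uniformly among the admissible ones. The determinant of $B_v$ is a polynomial of degree $p$ in $\beta_v$. It is nonzero, since setting $p$ of the variables to one and the others to zero gives the square of a Vandermonde determinant. By the Schwartz--Zippel lemma, at least half of the $(Q-1)^\Delta$ vectors with nonzero entries are admissible.

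Fix a nonzero word in $\ff_Q^{E(v)}$ with $j$ zero entries. It can lie in $\M_v$ only if $j<p$. The polynomial $R$ must then vanish at $j$ prescribed points, which leaves at most $Q^{p-j}$ choices. Each choice determines $\beta_v$ outside the $j$ zero positions. So at most $Q^p$ vectors $\beta_v$ place the word in $\M_v$, and this happens with probability at most
\[
2Q^p/(Q-1)^\Delta\le2^{\Delta+1}Q^{-\ell}\;.
\]

There are at most $n^s2^n$ pairs $(T,W)$. For each pair, there are at most $Q^{\Delta(|W|+s)/2}$ candidates for $\lambda$. A candidate that is nonzero on $E(v)$ for all $v\in W$ meets the conditions at these vertices with probability at most $(2^{\Delta+1}Q^{-\ell})^{|W|}$. Since $\ell-\Delta/2\ge1/2$ and $|W|>\theta n-s$, a violation exists with probability at most
\[
n^s\,2^{(\Delta+2)n}\,Q^{\Delta s/2-(\theta n-s)/2}\;.
\]
This tends to zero if $Q^{\theta/2}>2^{\Delta+2}$.
\end{IEEEproof}
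\medskip

\begin{theorem}
\label{thm:low}
Let $s\in\{2,3\}$ and $\Delta\ge2s-1$. Every sufficiently large typical graph in $\G(n,\Delta,s)$ has an $s$-secure vector linear scheme with gain $\gamma_s$, over an alphabet whose size does not depend on $n$.
\end{theorem}
\medskip

\begin{IEEEproof}
Take $Q$ and the codes $\M_v$ from Lemma~\ref{lem:local}. Encode $X_v$ by a linear bijection as a word $(\hat X_{v,e})_{e\in E(v)}$ of the $\ell$-dimensional code $\M_v^\perp$. The sender draws a uniform polynomial $P$ of degree less than $p$, and for each edge $e=uv$ broadcasts
\[
Y_e=\hat X_{u,e}+\hat X_{v,e}+P(\alpha_e)\;.
\]
The length is $m/\ell$, so the gain is $1-\Delta/(2\ell)=\gamma_s$.

Using its side information, $R_v$ computes $\hat X_{v,e}+P(\alpha_e)$ for all $e\in E(v)$. It takes the dot products of this vector with the words $(\beta_{v,e}\alpha_e^i)_e\in\M_v$, $0\le i<p$. The result is $B_v$ times the coefficient vector of $P$. As $B_v$ is nonsingular, $R_v$ finds $P$, and then $X_v$.

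Let $|T|=s$. We show that $Y$ is uniform on $\ff_Q^E$ for every value of $X_T$. It is enough to check that $Y$, as an affine function of $(X_{[n]\setminus T},P)$, is surjective. Let $\lambda\in\ff_Q^E$ be orthogonal to the image of its linear part. Then $\lambda_{E(v)}\in\M_v$ for all $v\notin T$, and
\begin{equation}
\label{eq:key}
\sum_{e\in E}\lambda_e\alpha_e^i=0\quad\text{for }0\le i<p\;.
\end{equation}
By Lemma~\ref{lem:local}, $\lambda$ is supported on the edges inside $T$. For $s=2$ there is at most one such edge. For $s=3$ there are at most two, because $G$ has no triangle, and two such edges have a common end. In both cases, $\lambda$ is supported on at most $p$ edges with distinct values $\alpha_e$. Hence~(\ref{eq:key}) gives $\lambda=0$.
\end{IEEEproof}
\medskip

The private randomness is not essential here; compare~\cite[Thm.~2]{Ong}. The sender may broadcast only the coset of $Y$ modulo the space of masks $(P(\alpha_e))_{e\in E}$. This coset depends on $X$ alone, it reveals no more than $Y$ does, and any of its members can be used for decoding.

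\subsection{Perfect Security and Small Leakage}

The next construction works at every level. It reserves a small part of each message for conveying the mask to the neighbors.

\medskip
\begin{theorem}
\label{thm:high}
Let $G$ be any graph in $\G(n,\Delta,s)$.
\begin{enumerate}
\item There is an $s$-secure vector linear scheme with gain $\gamma_s^*$ and alphabet size $n^{O(1)}$.
\item For every $\eps>0$, there is an $(s,\eps)$-secure scheme with gain at least $\gamma_s^*-O(\log n/n)$, whose alphabet size depends only on $\Delta$, $s$, and $\eps$.
\end{enumerate}
\end{theorem}
\medskip

\begin{IEEEproof}
Put $p=s-1$ and
\[
\ell=p+\Delta(\Delta-s)=(\Delta-1)(\Delta-s+1)\;.
\]
Let $\Sigma=\ff_Q^\ell$. Split $X_v$ into a part $X_{v,0}\in\ff_Q^p$ and parts $X_{v,e}\in\ff_Q^{\Delta-s}$, $e\in E(v)$. The broadcast has a set $J_v$ of $p$ positions for each vertex $v$, and a set $J_e$ of $\Delta-s$ positions for each edge $e$. Let $J$ be the set of all positions. Each $j\in J$ is given a point $\alpha_j\in\ff_Q$, as specified below. The sender draws a uniform polynomial $P$ of degree less than $\Delta p$, and broadcasts
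\begin{align*}
Y_v&=X_{v,0}+(P(\alpha_j))_{j\in J_v}, && v\in[n],\\
Y_e&=X_{u,e}+X_{v,e}+(P(\alpha_j))_{j\in J_e}, && e=uv\in E.
\end{align*}
These symbols have total length $|J|/\ell=(1-\gamma_s^*)n$.

Suppose that the $\Delta p$ positions in $\bigcup_{u\in N(v)}J_u$ have distinct points. Then $R_v$ knows $\Delta p$ values of $P$. It interpolates $P$ and recovers all parts of $X_v$.

For $|T|=s$, let $J(T)$ consist of the positions of the vertices in $T$ and of the edges inside $T$. Since $T$ spans a forest,
\[
|J(T)|\le sp+(s-1)(\Delta-s)=\Delta p\;.
\]
Suppose that these positions have distinct points, and fix $X_T$. The symbols in $J(T)$ are then a function of $P$, and they are jointly uniform. Given $P$ as well, the remaining symbols are jointly uniform, because each contains a coordinate of a message outside $T$ that occurs in no other symbol. Thus the broadcast is independent of $X_T$.

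1) Take a power of two $Q$ with $|J|\le Q<2|J|$, and choose all points distinct.

2) Say that two positions \emph{conflict} if both lie in $\bigcup_{u\in N(v)}J_u$ for some $v$. Each position conflicts with fewer than $\Delta^3$ others. So there is a map $\chi:J\to[\Delta^3]$ that separates conflicting positions. Let $Q_0$ and $Q$ be powers of two with $\Delta^3Q_0\le Q<2\Delta^3Q_0$, and fix an injection $\iota:[\Delta^3]\times\ff_{Q_0}\to\ff_Q$. Assign to the positions distinct vectors $w_j\in\ff_{Q_0}^N$, where $N=\lceil\log_{Q_0}|J|\rceil$. The sender draws a uniform $\rho\in\ff_{Q_0}^N$, uses the points
\[
\alpha_j=\iota\big(\chi(j),\,\rho\cdot w_j\big)\;,
\]
and includes $\rho$ in the broadcast. This adds $O(\log n)$ to the length.

Conflicting positions always have distinct points, so decoding never fails. Any two positions have the same point with probability at most $1/Q_0$. As $\rho$ is independent of $X$, we obtain
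\[
\mi_2(X_T;Y)=\mi_2(X_T;Y|\rho)\le\frac{(\Delta p)^2}{Q_0}\,s\ell\log_2Q\;.
\]
The right-hand side does not depend on $n$, and it tends to zero as $Q_0$ grows.
\end{IEEEproof}
\medskip

Note that $(s,\eps)$-security concerns sets $T$ that are fixed before the broadcast. We can now determine both quantities in Definition~\ref{def:Gamma}.

\medskip
\begin{theorem}
\label{thm:main}
For all $\Delta\ge3$ and $2\le s\le\Delta$,
\[
\Gamma_s=\gamma_s\qquad\text{and}\qquad\Gamma_s^*=\gamma_s^*\;,
\]
where $\gamma_s$ and $\gamma_s^*$ are given by~(\ref{eq:gamma}) and~(\ref{eq:gammastar}).
\end{theorem}
\medskip

\begin{IEEEproof}
By Lemma~\ref{lem:typical}, we may restrict attention to typical graphs. For fixed $q$, by~(\ref{eq:eta}), $\eta$ tends to zero uniformly over all schemes. So Theorem~\ref{thm:upper} gives $\Gamma_s\le\gamma_s$ and $\Gamma_s^*\le\gamma_s^*$. If $\gamma_s>0$, then $s\in\{2,3\}$ and $\Delta\ge2s-1$, and Theorem~\ref{thm:low} gives $\Gamma_s\ge\gamma_s$. Part 2 of Theorem~\ref{thm:high} gives $\Gamma_s^*\ge\gamma_s^*$.
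\end{IEEEproof}
\medskip

\begin{example}
If every receiver holds $\Delta=10$ messages, the values are as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{|c||c|c|c|c|}
\hline
s & 2 & 3 & 4 & 5\\
\hline\hline
\Gamma_s & 4/9 & 3/8 & 0 & 0\\
\hline
\Gamma_s^* & 40/81 & 35/72 & 10/21 & 25/54\\
\hline
\end{array}
\]
At level four, more than $47\%$ of the transmissions can be saved with any prescribed positive leakage and with a message size independent of $n$. With zero leakage and any fixed message size, the fraction saved is at most $o(1)$.
\end{example}
\medskip

\begin{example}
The collapse is not forced by the local structure of the graph. Let $4\le s<\Delta$. Fix one $\Delta$-regular graph whose girth exceeds $s$ and is as large as desired, and take many disjoint copies of it. Run the scheme from part 1 of Theorem~\ref{thm:high} independently on each copy. The resulting scheme is $s$-secure, has gain $\gamma_s^*>0$, and uses an alphabet that does not depend on the number of copies.
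\end{example}

\subsection{How Large the Alphabet Must Be}

Theorem~\ref{thm:upper} also applies when $q$ grows with $n$. Together with~(\ref{eq:eta}), it has the following consequence.

\medskip
\begin{corollary}
\label{cor:size}
Let $\Delta\ge4$ and fix $\gamma>0$. On a typical graph, a $4$-secure scheme with gain at least $\gamma$ needs messages of $\Omega(\log\log n)$ bits. If it is vector linear, it needs messages of $\Omega(\sqrt{\log n})$ bits. The constants depend on $\Delta$ and $\gamma$.
\end{corollary}
\medskip

For scalar linear schemes we can find the order of the message size, and the obstruction already appears at level two.

\medskip
\begin{theorem}
\label{thm:scalar}
Let $G$ be typical.
\begin{enumerate}
\item Every scalar linear scheme based on an $[n,k,d]_q$-code with $d\ge3$ satisfies
\[
n-k=O\left(\frac{n\log q}{\log n}\right).
\]
\item If $q\ge n$ is a prime power, there is a scalar linear scheme over $\ff_q$ with $d\ge\Delta$ and $n-k=\Omega(n)$.
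\end{enumerate}
\end{theorem}
\medskip

\begin{IEEEproof}
1) The scheme is $2$-secure, and we use the notation of Section~\ref{sec:upper}. Each receiver $R_v$ decodes with a codeword that is nonzero at $v$ and supported in $\{v\}\cup N(v)$. This codeword has weight at least three. So every $f\in\D$ is an affine map with nonzero coefficients in at least two positions, say $j$ and $j'$.

Condition on $F=f$, and write $\ent_f$ for entropy under this conditioning. By~(\ref{eq:F}), each of $U_j$ and $U_{j'}$ is determined by the other $\Delta$ entries of $U$. Omitting first $U_j$ and then $U_{j'}$, we get
\begin{align*}
\ent_f(U|Z)&\le r+\sum_{i\in[\Delta]\setminus\{j\}}\ent_f(U_i|U_0,Z)\;,\\
\ent_f(U|Z)&\le r+\ent_f(U_j|U_0,Z)+(\Delta-2)r\;.
\end{align*}
Add the two inequalities and average over $f$. Since conditioning on $F$ does not increase entropy,
\[
2\,\ent(U|Z,F)\le\Delta r+\Delta rc\;.
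\]
As $\ent(F)=O(r\eta)$, this gives $\sigma\le\frac\Delta2(1+c)+O(\eta)$. By~(\ref{eq:g}) and Lemma~\ref{lem:full},
\[
g\le\tfrac\Delta2(1-h)+O(\eta)=O(\eta)\;.
\]
The claim follows from~(\ref{eq:eta}).

2) In a large typical graph, distinct triangles are vertex-disjoint. Otherwise four vertices would span five edges, or five vertices would span six. So at least $m-n\ge n/2$ edges lie in no triangle. Among them, greedily choose a set $M$ of $\Omega(n)$ edges at pairwise distance at least three. Every vertex has at most one neighbor covered by $M$.

Choose distinct $\alpha_1,\ldots,\alpha_n\in\ff_q$. Let $\mc$ be defined by the parity-check matrix with the rows $(\alpha_v^i)_{v\in[n]}$, $0\le i\le\Delta-2$, and with one further row for each edge of $M$, equal to the indicator vector of its two ends. Any $\Delta-1$ columns are independent, so $d\ge\Delta$. Also, $n-k\ge|M|$.

Every vertex $v$ has at least $\Delta-1$ uncovered neighbors. Their columns span all vectors that vanish on the rows indexed by $M$. If $v$ is uncovered, its column is such a vector. If $uv\in M$, then the difference of the columns of $v$ and $u$ is such a vector. In both cases, the column of $v$ lies in the span of the columns of $N(v)$. Hence $\mc$ contains a codeword with which $R_v$ can decode.
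\end{IEEEproof}

\section{Conclusion and Open Questions}
\label{sec:concl}

We determined the best gain of block secure index coding over fixed alphabets for almost all $\Delta$-regular graphs of girth greater than $s$, both with perfect security and with small leakage. For $\Delta\ge5$, the highest level of perfect security that is compatible with a constant gain over a fixed alphabet is three. It is reached by vector linear schemes, whereas scalar linear schemes do not reach level two.

Several questions remain. For $4\le s<\Delta$, the message size needed for a constant gain lies between $\Omega(\log\log n)$ and $O(\log n)$ bits, by Corollary~\ref{cor:size} and Theorem~\ref{thm:high}. We do not know its true order. We also do not know whether $\gamma_s^*$ is optimal when the alphabet is unrestricted, since the error term in Theorem~\ref{thm:upper} is then too large. Finally, the equality $\Gamma_4=0$ does not say whether a typical graph has any $4$-secure scheme over a fixed alphabet. Likewise, it is open whether the saving $O(n/\log n)$ allowed by Theorem~\ref{thm:scalar} is attained by binary codes.

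\end{document}
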